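# Catastrophic Overtraining Is the Price of Optimal Pre-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-training a language model for longer can make it worse after fine-tuning. Existing proofs of this effect concern particular small models under particular gradient dynamics. We prove a version that depends on neither the architecture nor the optimizer. The data are facts drawn from an arbitrary distribution and repeated with Zipf frequencies proportional to $i^{-1-\alpha}$, and performance is the error rate. Suppose that a model of size $N$ comes within $\varepsilon\lesssim N^{-\alpha}$ of the best error its own architecture allows, and that a modification spoils a constant fraction of its answers on fresh inputs. Under a condition that distribution-preserving input perturbations satisfy in every architecture, the modified model has error at least of order $(1+\varepsilon N^{1+\alpha})^{-\alpha}$. An entropy bound covers arbitrary modifications. For Gaussian perturbations we obtain a U-shaped scaling law, tight up to constants, that turns upward at the order of the compute-optimal token budget. For linear read-outs we prove that tuning the fine-tuning stage cannot remove the effect.

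## 1. Introduction

Springer et al. (2025) found that extending pre-training can improve a base model while harming the models derived from it. They named this *catastrophic overtraining* and traced it to *progressive sensitivity*: a modification of fixed size does more damage to later checkpoints. They proved both effects for two-layer linear networks and conjectured that progressive sensitivity is universal. They also asked what role the optimizer plays, and whether larger models merely postpone the effect.

Two explanations have since been developed. Rofin et al. (2026) attribute the effect to sharpening caused by learning rate decay, and Watts et al. (2026) reduce it with sharpness-aware pre-training. Marek et al. (2026) give evidence that overtrained models have run out of capacity. An analysis of one training algorithm cannot tell us whether a better algorithm would remove the problem. That takes a lower bound over all algorithms.

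We prove such a bound in a standard long-tailed model of pre-training data. **A model that approaches the best accuracy of its architecture loses the ability to protect even its most frequent facts.** The comparison is with the architecture's own optimum, so the model need not approach any information-theoretic limit. Our contributions are as follows.

1. **Arbitrary modifications.** The number of facts a model can protect is controlled by the entropy of the nearly optimal parameter settings. In an identifiable architecture this entropy vanishes as pre-training approaches the optimum (Theorem 3.1).
2. **A universal rate.** For a broad class of modifications, the entropy can be replaced by $O(1+\varepsilon N^{1+\alpha})$ in every architecture and for every distribution of facts (Theorem 3.3). This is our main result.
3. **A tight scaling law.** Let $\alpha\le1$ and $\beta=\alpha/(1+\alpha)$. Among all architectures and algorithms that follow the usual scaling law in size $N$ and tokens $D$, the best error after Gaussian perturbation of the embeddings is of order
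$$D^{-\beta}+\min\{1,\;D^{\alpha\beta}/N^{\alpha(1+\alpha)}\}\qquad\text{(Theorem 4.1).}$$
4. **Fine-tuning.** For a linear read-out that learns $\Theta(N)$ new facts, the error after fine-tuning is $O(N^{-\alpha})$ from a suitable suboptimal model, but $\Omega(1)$ as the base model approaches optimality, for every choice of hyperparameters (Theorem 4.2).

The results concern error rates. Section 6 explains what they do and do not say about cross-entropy.

## 2. Pre-training on a long tail of facts

### 2.1 Pre-training setting

**Data.** We use a Zipf model in the style of Hutter (2021), Michaud et al. (2023) and Cabannes et al. (2024). The *facts* $z_i=(x_i,y_i)$, $i\ge1$, are independent draws from a distribution $\mu$. This distribution is arbitrary, so answers may be partly predictable from inputs. Fact $i$ has frequency
$$p_i=i^{-1-\alpha}/\zeta,\qquad \zeta=\sum_{j\ge1}j^{-1-\alpha},\qquad\alpha>0.$$
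A *token* is a fact sampled with these frequencies. A *fresh* fact is a new draw from $\mu$.

**Architecture.** An architecture is a finite set $\mathcal F$ of parameter settings, called models, fixed before the facts are drawn. Write $\ell(f,z)=1$ if $f$ answers $z$ wrongly, and $\ell(f,z)=0$ otherwise. The architecture has *size* $N\ge1$ if the functions $\ell(f,\cdot)$ have VC dimension at most $N$. Any network whose weights fit in $N$ bits qualifies. The pre-training error and its optimum are
$$L(f)=\sum_i p_i\,\ell(f,z_i),\qquad L^*=\min_{f\in\mathcal F}L(f).$$

**Algorithm.** Pre-training returns a random model $\hat f\in\mathcal F$. We make no assumption on how it is computed or which objective is used. Its *excess error* is
$$\varepsilon=\mathbb E[L(\hat f)-L^*],$$
where the expectation includes the draw of the facts. In the risk decomposition of Hoffmann et al. (2022), $\mathbb EL^*$ corresponds to the term $A/N^{\alpha}$ and $\varepsilon$ to the term $B/D^{\beta}$.

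### 2.2 Modifications

A *modification* is any randomized procedure that receives a model but not the pre-training facts. Weight noise, rounding, pruning and fine-tuning on independent data are examples. Let $\tilde\ell(f,z)\in[0,1]$ be the probability that the modified version of $f$ answers $z$ wrongly. The probability that $z$ is *forgotten* is
$$\phi(f,z)=(1-\ell(f,z))\,\tilde\ell(f,z).$$
We track the error after modification, the forgetting, and the number of forgotten facts among the $k$ most frequent:
$$\tilde L(f)=\sum_ip_i\tilde\ell(f,z_i),\qquad \Phi(f)=\sum_ip_i\phi(f,z_i),\qquad F_k(f)=\sum_{i\le k}\phi(f,z_i).$$
Since $\tilde L\ge\Phi$, lower bounds on forgetting also bound the final error.

**Definition 2.1.** A modification is *$\kappa$-disruptive*, for $\kappa>0$, if $\operatorname{dis}(f):=\mathbb E_{z\sim\mu}\phi(f,z)\ge\kappa$ for every $f\in\mathcal F$.

Only the models that pre-training can return matter here, because deleting the others does not increase $\varepsilon$.

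Disruption concerns fresh facts, and by itself it does not force a large $\tilde L$. A model can store its frequent facts with wide margins and be fragile everywhere else. Section 4 gives examples with constant $\kappa$ and $\mathbb E\tilde L=O(N^{-\alpha})$. The question is whether such protection can survive further pre-training.

## 3. Catastrophic overtraining in every architecture

### 3.1 Warmup: arbitrary modifications

Define the *spare capacity* at excess error $\varepsilon$ by
$$U(\varepsilon)=\inf_{b>0}\Big\{b\varepsilon+\mathbb E\log\sum_{f\in\mathcal F}e^{-b(L(f)-L^*)}\Big\}.$$
This is a smoothed logarithm of the number of $\varepsilon$-optimal models, and it shrinks with $\varepsilon$. Call the architecture *identifiable* if $\mu\{z:\ell(f,z)\ne\ell(g,z)\}>0$ whenever $f\ne g$. Models with the same $\ell$ and $\tilde\ell$ may first be merged.

**Theorem 3.1 (Protection requires spare capacity).** For every architecture, pre-training algorithm and $\kappa$-disruptive modification, and every $k\ge1$,
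$$\mathbb EF_k(\hat f)\ge\frac{\kappa k}{e}-U(\varepsilon),\qquad\quad \mathbb E\Phi(\hat f)\ge\frac\kappa e\sum_{i>\lceil eU(\varepsilon)/\kappa\rceil}p_i .$$
If the architecture is identifiable, then $U(\varepsilon)\to0$ and $\liminf\mathbb E\Phi(\hat f)\ge\kappa/e$ as $\varepsilon\to0$.

The limiting bound $\kappa/e$ does not depend on the size of the model. If an identifiable architecture has a checkpoint with $\mathbb E\tilde L<\kappa/e$, then every sufficiently well-optimized checkpoint is worse after modification.

Some condition like identifiability is needed. Suppose that half of the weights hold a backup model that has no effect on the output, and that the modification switches to the backup. Optimality then places no constraint on the backup. With two independent copies of the architecture in Lemma A.3, this gives $\varepsilon=0$, $\kappa=1/4$ and $\mathbb E\tilde L=O(N^{-\alpha})$.

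### 3.2 The rate of progressive sensitivity

Spare capacity counts all unused parameters, including those that offer no protection. To obtain a rate, we ask that the modification not reveal large differences between models that were nearly indistinguishable before it.

**Definition 3.2.** A modification is *$\Lambda$-transparent*, for $\Lambda\ge1$, if for all $g\in S\subseteq\mathcal F$,
$$\mathbb E_{z\sim\mu}\Big[\tilde\ell(g,z)-\min_{f\in S}\tilde\ell(f,z)\Big]\le\Lambda\,\mathbb E_{z\sim\mu}\Big[\ell(g,z)-\min_{f\in S}\ell(f,z)\Big].$$

There are two general sources of examples.

- **Input-side modifications are 1-transparent in every architecture.** Suppose $\tilde\ell(f,z)=\mathbb E[\ell(f,\tilde z)\mid z]$, where the random map $z\mapsto\tilde z$ preserves $\mu$ and does not depend on $f$. Then $\mathbb E\tilde\ell(g,z)=\mathbb E\ell(g,z)$, and $\mathbb E\min_S\tilde\ell(f,z)\ge\mathbb E\min_S\ell(f,\tilde z)=\mathbb E\min_S\ell(f,z)$. This covers variance-preserving noise on a Gaussian embedding table. When $\mu$ is invariant under rotations of the input, it also covers rotating the first weight matrix of any deep network.
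- **Every modification is transparent in a separated architecture.** Suppose that for all $f\ne g$, the facts on which $f$ is right and $g$ is wrong have measure at least $\delta$. Then $\Lambda=1/\delta$ works, because the left side is at most $1$.

**Theorem 3.3 (Universal law; explicit version in Theorem A.2).** Consider an architecture of size $N$, any distribution $\mu$, and a $\kappa$-disruptive, $\Lambda$-transparent modification. There are $c,C>0$, depending only on $\alpha$ and polynomially on $\kappa$ and $\Lambda$, such that every pre-training algorithm satisfies
$$\mathbb EF_k(\hat f)\ge\frac{\kappa k}{2}-C\,(1+\varepsilon N^{1+\alpha})\qquad\text{for all }k\le N.$$
If $\varepsilon\le cN^{-\alpha}$, then
$$\boxed{\;\mathbb E\tilde L(\hat f)\ \ge\ \mathbb E\Phi(\hat f)\ \ge\ c\,(1+\varepsilon N^{1+\alpha})^{-\alpha}.\;}$$

*Proof sketch.* Fix a rank $n$ that is a large multiple of $N$. Add to $L$ a penalty of $p_n/2$ for each forgotten fact among the first $k$. It suffices to show that the penalized optimum still forgets about $\kappa k$ of them.

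Remove fact $i$ from the objective. With probability at least $\kappa$, the resulting minimizer answers this fact correctly anyway and loses it under the modification. When the fact is restored, the penalty can move the minimizer only to a model whose objective is within $p_n/2$ of the minimum. So we must show that all these models *together* are right on few additional fresh facts.

For this we use the long tail. Inserting a fresh fact with weight $p_n$ has the same law as moving every fact beyond rank $n$ up by one rank. That shift spreads the weight $p_n$ over too many facts for any model to fit. Hence the optimum gains almost nothing by adapting to the inserted fact, and so cheap adaptations are rare. ∎

**Intuitive picture.** A fact at the edge of the model's capacity is worth about $N^{-1-\alpha}$. An excess error of $\varepsilon$ therefore amounts to about $\varepsilon N^{1+\alpha}$ facts that the model could have stored and did not. This slack is all that is available to pay for protection. As it shrinks, fragility spreads from rare facts to frequent ones. The gains come from the tail and the losses from the head, so the losses eventually dominate.

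**Tracking the inflection point.** Suppose that some checkpoint has $\mathbb E\tilde L\le KN^{-\alpha}$. For large $N$ and a small constant $c'$, Theorem 3.3 gives $\mathbb E\tilde L\ge2KN^{-\alpha}$ for every checkpoint with $\varepsilon\le c'N^{-\alpha}$. If $\varepsilon\le BD^{-\beta}$ for some $\beta>0$, this happens by $D=O(N^{\alpha/\beta})$. That is the order of the compute-optimal budget for the law $AN^{-\alpha}+BD^{-\beta}$. With the other constants fixed, a larger model therefore delays degradation no more than in proportion to its compute-optimal budget.

## 4. Two modifications in detail

### 4.1 Gaussian perturbations

Let the inputs be frozen embeddings $x\sim\mathcal N(0,I_d)$, with independent uniform answers $y\in\{\pm1\}$. An architecture is any set of at most $2^N$ classifiers $\mathbb R^d\to\{\pm1\}$. For a fixed $\rho\in(0,1)$, the modification replaces each embedding by
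$$\tilde x=\rho x+\sqrt{1-\rho^2}\,\xi,\qquad\xi\sim\mathcal N(0,I_d).$$
Pre-training sees only $D\ge1$ independent tokens. Put $\beta=\alpha/(1+\alpha)$. Here neither disruption nor transparency needs to be assumed.

**Theorem 4.1 (The U-shaped scaling law).**

1. If $\mathbb EL^*\le AN^{-\alpha}$, then every pre-training algorithm satisfies
$$\mathbb E\tilde L(\hat f)\ge c\,\big[D^{-\beta}+N^{-\alpha}+(1+\varepsilon N^{1+\alpha})^{-\alpha}\big],\qquad c=c(\alpha,\rho,A)>0.$$
2. Let $\alpha\le1$, and let $A,B$ be large enough in terms of $\alpha,\rho$. Over all dimensions, architectures and algorithms with $\mathbb EL^*\le AN^{-\alpha}$ and $\varepsilon\le BD^{-\beta}$,
$$\inf\mathbb E\tilde L(\hat f)\ \asymp\ D^{-\beta}+\min\Big\{1,\frac{D^{\alpha\beta}}{N^{\alpha(1+\alpha)}}\Big\}.$$
The implied constants depend only on $\alpha,\rho,A,B$.

The curve falls to order $N^{-\alpha}$ at $D\asymp N^{1+\alpha}=N^{\alpha/\beta}$ and then rises to a constant. The upper bound is attained by a random codebook, trained on a mixture of clean and perturbed errors. The weight on the perturbed error decreases with $D$ so that the base model can keep improving.

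### 4.2 Fine-tuning

Let $x$ be uniform on the unit sphere of $\mathbb R^N$, $N\ge3$, with an independent uniform sign $y$. A model is a nonzero vector $\theta\in\mathbb R^N$, and it is right when $y\langle\theta,x\rangle>0$. Now $L^*$ is the infimum over all $\theta$.

A fine-tuning rule receives the pre-trained $\hat\theta$ and $m$ fresh facts, $1\le m\le N$, and returns $\theta'\neq0$. It *learns the task* if, from every starting point, its expected error on these $m$ facts is at most $1/4$.

We assume that at least one of the two stages is equivariant, in distribution, under orthogonal transformations of the inputs. Fine-tuning by gradient descent or SGD on a margin loss is equivariant for every learning rate and stopping rule. It stays so with momentum, a Euclidean penalty toward $\hat\theta$, or interpolation with $\hat\theta$. If pre-training is equivariant, the fine-tuning rule is unrestricted.

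**Theorem 4.2 (Tuning cannot remove the effect).** Put $\gamma=\sqrt{m/N}$. There are $c,C>0$, depending only on $\alpha$, such that:

1. If $\varepsilon\le c\gamma^{1+2\alpha}N^{-\alpha}$, every rule that learns the task has
$$\mathbb EL(\theta')\ge c\,\gamma\,\big(1+\varepsilon N^{1+\alpha}/\gamma^{3+2\alpha}\big)^{-\alpha}.$$
2. If $m\le N/144$, there is an equivariant rule that learns the task, and a model built from the first $N$ facts, whose expected pre-training error is at most $CN^{-\alpha}$ both before and after fine-tuning.

The model in part 2 learns $\Theta(N)$ new facts while keeping error $O(N^{-\alpha})$. As $\varepsilon\to0$, part 1 allows only $O(N^{1-2\alpha})$ new facts at that error level. For $\alpha>1/2$ and large $N$, it allows none.

## 5. Related Work

**Theory of catastrophic overtraining.** The closest work is Springer et al. (2025), whose proofs use gradient flow in two-layer linear networks with singular vectors shared between tasks. Nwemadji et al. (2026) show that pre-training can slow LoRA in single-index models. Rofin et al. (2026) support their account with diagonal networks. To our knowledge, no earlier bound applies across architectures and optimizers or determines the rising branch of the scaling law.

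**Capacity and optimization.** The intuition that a fuller model is more fragile appears in Kumar et al. (2024). Marek et al. (2026) develop it experimentally, and we take the term spare capacity from them. Kumar et al. fit quantization damage by a power of $D$ divided by a power of $N$. Theorem 4.1 derives this form for a different perturbation and metric, and we do not claim to predict their exponents. The mitigation of Watts et al. (2026) is consistent with our bounds, which limit how far any mitigation can go.

**Memorization and robustness.** Gardner (1988) computed how a margin reduces the capacity of the perceptron. Bubeck and Sellke (2021) showed for general function classes that smooth interpolation requires many parameters. Our bounds apply even when the class contains a robust and accurate model, and they show that such a model is suboptimal by a definite amount. Feldman (2020) showed that long tails make memorization necessary. Here the tail also uses up the capacity that protection would need.

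**Techniques.** Removing a constraint that the optimum already satisfies is the classical leave-one-out argument, and studying the response to one added constraint is the cavity method (Mézard, 1989). Theorem 3.1 uses the change of measure familiar from PAC-Bayes analysis (Catoni, 2007). The rank shift plays a role like that of the isolation lemma (Mulmuley et al., 1987), although our weights are deterministic. The codebook follows Shannon's random coding, and the vector in Theorem 4.2(2) is a weighted Hebbian memory.

## 6. Discussion

In this data model, and under the conditions of Section 3, an optimizer can avoid catastrophic overtraining only by stopping short of the best accuracy of its architecture. This proves a form of the universality conjecture of Springer et al. The quantity that rises monotonically is a lower bound on forgetting. An individual run need not be monotone.

The results have three limits. First, the hypothesis concerns excess error rate, and we do not prove that any practical optimizer drives it to zero. Cross-entropy keeps rewarding margin on frequent facts, so it may preserve protection at a permanent cost in accuracy. Some distinction between the losses is unavoidable: moving every logit by at most $t$ multiplies cross-entropy by at most $e^{2t}$, while the error rate has no such bound.

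Second, Theorem 3.1 covers full fine-tuning of a transformer, but a rate requires a bound on $U$ or $\Lambda$, which we do not supply for that case.

Third, the modification does not see the pre-training facts, so replay of stored data is outside the theorems. Replay and the backup example in Section 3.1 suggest two remedies: supply the old facts again, or reserve capacity that pre-training cannot spend.

## Appendix A. Omitted Proofs from Sections 3 and 4

### A.1 Conventions and a technical lemma

Ties between minimizers are broken by a fixed order on $\mathcal F$. Write $\operatorname{err}(f)=\mathbb E_{z\sim\mu}\ell(f,z)$. The constants $c,C$ may change from line to line, and depend only on the parameters allowed in the theorem being proved.

We use the VC inequality (Vershynin, 2018, Theorem 8.3.23). There is an absolute constant $K_0$ such that, for an architecture of size $N$ and every $M\ge1$,
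$$\mathbb E\max_f\Big|\sum_{j\le M}\big(\operatorname{err}(f)-\ell(f,z_j)\big)\Big|\le K_0\sqrt{NM}.\tag{1}$$

**Lemma A.1.** Let $w_j=p_{j-1}-p_j$ and $n\ge1$. Then
$$\mathbb E\max_f\sum_{j>n}w_j\big(\operatorname{err}(f)-\ell(f,z_j)\big)\le\eta\,p_n,\qquad\eta:=K_0\sqrt{(1+\alpha)N/n}.$$

*Proof.* By convexity of $t\mapsto t^{-1-\alpha}$, the numbers $a_M=w_{n+M}-w_{n+M+1}$, $M\ge1$, are nonnegative. They satisfy
$$\sum_Ma_M=w_{n+1}\le(1+\alpha)p_n/n,\qquad\sum_MMa_M=p_n.$$
The sum in the lemma equals $\sum_Ma_M\sum_{j=n+1}^{n+M}(\operatorname{err}(f)-\ell(f,z_j))$. By (1) and Cauchy–Schwarz, its expected maximum is at most $K_0\sqrt N\sum_Ma_M\sqrt M\le K_0\sqrt{Nw_{n+1}p_n}\le\eta p_n$. ∎

### A.2 Proof of Theorem 3.1

Fix $b>0$ and $k$. Let
$$Z=\sum_fe^{-b(L(f)-L^*)},\qquad Z'=\sum_fe^{-b(L(f)-L^*)-F_k(f)}.$$
Let $\nu$ be the probability measure on $\mathcal F$ proportional to the summands of $Z'$, and write $\nu[\cdot]$ for its average. Jensen's inequality gives $Z/Z'=\nu[e^{F_k}]\ge e^{\nu[F_k]}$. Also, $Z'$ is at least its summand at $\hat f$. Hence
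$$F_k(\hat f)\ge\nu[F_k]-\log Z-b\,(L(\hat f)-L^*).\tag{2}$$

For $i\le k$, define $\nu_i$ like $\nu$, but without the factor $w(f)=e^{-bp_i\ell(f,z_i)-\phi(f,z_i)}$. The term $L^*$ cancels on normalization, so $\nu_i$ is independent of $z_i$. We have $w\le1$ everywhere, and $w\ge1/e$ wherever $\phi(f,z_i)>0$. Therefore
$$\nu[\phi(\cdot,z_i)]=\frac{\nu_i[w\,\phi(\cdot,z_i)]}{\nu_i[w]}\ge\frac1e\,\nu_i[\phi(\cdot,z_i)].$$
The right side has expectation at least $\kappa/e$. Taking expectations in (2) and optimizing over $b$ proves the first bound.

Put $k_0=\lceil eU(\varepsilon)/\kappa\rceil$, so that $\mathbb EF_k(\hat f)\ge(\kappa/e)(k-k_0)_+$. Substituting into the identity $\Phi=\sum_k(p_k-p_{k+1})F_k$ proves the second bound. Substituting the first bound directly gives $\mathbb E\Phi(\hat f)\ge\kappa/e-U(\varepsilon)$.

It remains to show that $U(\varepsilon)\to0$ under identifiability. For $f\ne g$ we have $L(f)-L(g)=\sum_jp_j\xi_j$, where the $\xi_j\in\{-1,0,1\}$ are i.i.d. and not almost surely zero. If they are constant, the sum is nonzero. Otherwise we use a theorem of Lévy (1931): a convergent series of independent discrete variables has no atoms if the product of their largest point masses is zero. In both cases $L(f)\ne L(g)$ almost surely.

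So $L$ has a unique minimizer, and $\mathbb E\log Z\to0$ as $b\to\infty$ by bounded convergence. Choosing $b$ large and then $\varepsilon$ small completes the proof. ∎

### A.3 Formal statement and proof of Theorem 3.3

We replace disruption by a weaker condition, which Theorem 4.1 will need.

**Condition (D).** For every index $i$ and every random model $g$ with $\sum_{j\ne i}p_j\ell(g,z_j)\le L^*+2N^{-\alpha}$ almost surely, we have $\mathbb E\operatorname{dis}(g)\ge\kappa$.

**Theorem A.2.** Let the architecture have size $N$. Let the modification be $\Lambda$-transparent and satisfy (D) with $\kappa\in(0,1]$. Set
$$n=\big\lceil\max\{100,\,64(1+\alpha)K_0^2\}\,N\Lambda^2/\kappa^2\big\rceil .$$
Put $\Gamma=0$ if $\operatorname{err}$ is constant on $\mathcal F$, and $\Gamma=9\Lambda/\kappa$ otherwise. Then
$$\mathbb EF_k(\hat f)\ge\frac{\kappa k}2-\Gamma-\frac{2\varepsilon}{p_n}\qquad(1\le k\le n).\tag{3}$$
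If $\varepsilon\le\kappa np_n/16$, then
$$\mathbb E\Phi(\hat f)\ge\frac{\kappa}{4\zeta}\Big(1+\frac{4\Gamma}\kappa+\frac{8\varepsilon}{\kappa p_n}\Big)^{-\alpha}.\tag{4}$$

Theorem 3.3 follows because $n\ge N$ and $n\asymp N\Lambda^2/\kappa^2$.

*Proof.* With this $n$, Lemma A.1 holds with $\eta\le\kappa/(8\Lambda)$. Put $R=1$ if $\operatorname{err}$ is constant, and $R=\lceil8\Lambda/\kappa\rceil$ otherwise. Then $R\le n$ and $R-1\le\Gamma$.

Fix $k\le n$, and let $z'_1,z'_2,\dots$ be fresh facts. For $0\le r\le R$ and $i\le k$, define
$$H_r(f)=L(f)+\frac{p_n}2F_k(f)+p_n\sum_{l\le r}\ell(f,z'_l),$$
$$G_{i,r}(f)=H_r(f)-p_i\ell(f,z_i)-\frac{p_n}2\phi(f,z_i).$$
Let $h_r$ minimize $H_r$, and let $g_{i,r}$ minimize $G_{i,r}$. Set
$$S_{i,r}=\{f:G_{i,r}(f)\le\min G_{i,r}+p_n/2\},\qquad u_{i,r}=\mathbb E\Big[\ell(g_{i,r},z)-\min_{f\in S_{i,r}}\ell(f,z)\Big],$$
where $z$ is fresh. The function $G_{i,r}$ is independent of $z_i$.

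**Step 1: nearly optimal models add few correct answers.** Fix $i$ and drop it from the notation. Put $v_r=\mathbb E\min G_r$ and $e_r=\mathbb E\operatorname{err}(g_r)$. For $r<R$ we estimate $v_{r+1}-v_r$ in two ways.

First, $G_{r+1}=G_r+p_n\ell(\cdot,z)$ with $z=z'_{r+1}$. Evaluating at $g_r$ gives $\min G_{r+1}\le\min G_r+p_n\ell(g_r,z)$. If $g_r$ is wrong on $z$ and some $f\in S_r$ is right, evaluating at $f$ improves this bound by at least $p_n/2$. That event has probability $u_r$, so
$$v_{r+1}-v_r\le p_ne_r-\frac{p_n}2u_r.\tag{5}$$

Second, in $G_{r+1}$ the facts $z'_{r+1},z_{n+1},z_{n+2},\dots$ carry the weights $p_n,p_{n+1},p_{n+2},\dots$. They appear in no other term, because $k\le n$. Relabel them as $z_{n+1},z_{n+2},z_{n+3},\dots$. This shows that the random function $G_{r+1}$ has the same law as
$$G'=G_r+\sum_{j>n}w_j\,\ell(\cdot,z_j).$$
Its minimizer $g'$ therefore has the law of $g_{r+1}$. Since $\sum_{j>n}w_j=p_n$, Lemma A.1 gives
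$$v_{r+1}=\mathbb EG'(g')\ge v_r+\mathbb E\sum_{j>n}w_j\ell(g',z_j)\ge v_r+p_ne_{r+1}-\eta p_n.\tag{6}$$

Together, (5) and (6) give $u_r\le2(e_r-e_{r+1})+2\eta$. The differences vanish if $\operatorname{err}$ is constant. Otherwise they telescope, and their average over $r<R$ is at most $1/R\le\kappa/(8\Lambda)$. In both cases,
$$\frac1R\sum_{r<R}u_{i,r}\le\frac{\kappa}{2\Lambda}.\tag{7}$$

**Step 2: the penalized optimum forgets.** Fix $i\le k$ and $r<R$, and write $g=g_{i,r}$ and $S=S_{i,r}$. If $\ell(g,z_i)=0$, then
$$G_{i,r}(h_r)+p_i\ell(h_r,z_i)\le H_r(h_r)\le H_r(g)\le\min G_{i,r}+p_n/2.$$
Since $p_i\ge p_n$, this forces $h_r\in S$ and $\ell(h_r,z_i)=0$. Hence in all cases
$$\phi(h_r,z_i)\ge(1-\ell(g,z_i))\min_{f\in S}\tilde\ell(f,z_i)\ge\phi(g,z_i)-\Big[\tilde\ell(g,z_i)-\min_{f\in S}\tilde\ell(f,z_i)\Big].$$
The pair $(g,S)$ is independent of $z_i$, so transparency gives
$$\mathbb E\phi(h_r,z_i)\ge\mathbb E\operatorname{dis}(g)-\Lambda u_{i,r}.$$
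Comparing $g$ with a minimizer of $L$ shows that
$$\sum_{j\ne i}p_j\ell(g,z_j)\le G_{i,r}(g)\le L^*+(k/2+r)p_n\le L^*+2np_n\le L^*+2N^{-\alpha}.$$
Thus (D) applies to $g$. Summing over $i$ and using (7),
$$\frac1R\sum_{r<R}\mathbb EF_k(h_r)\ge\frac{\kappa k}2.\tag{8}$$

**Step 3: comparison with the pre-trained model.** From $H_r(\hat f)\ge H_r(h_r)$ we get
$$L(\hat f)+\frac{p_n}2F_k(\hat f)+rp_n\ge L^*+\frac{p_n}2F_k(h_r).$$
Hence $\mathbb EF_k(\hat f)\ge\mathbb EF_k(h_r)-2r-2\varepsilon/p_n$. The average of $2r$ over $r<R$ is $R-1\le\Gamma$, so (8) proves (3).

Finally, take $k=1+\lfloor4\Gamma/\kappa+8\varepsilon/(\kappa p_n)\rfloor$. If $\varepsilon\le\kappa np_n/16$, then $k\le1+36\Lambda/\kappa^2+n/2\le n$. By (3), $\mathbb EF_k(\hat f)\ge\kappa k/4$. The inequality $\Phi\ge p_kF_k$ now gives (4). ∎

### A.4 Proof of Theorem 4.1: lower bound

It suffices to prove each of the three terms in part 1 separately.

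**The term $D^{-\beta}$.** For fixed $f$, the variable $\tilde\ell(f,z_i)$ has mean $1/2$. Given that index $i$ is not sampled, $\hat f$ is independent of $z_i$. For $i\ge(2D)^{1/(1+\alpha)}$ this event has probability at least $1/2$. The total frequency of these indices is at least $cD^{-\beta}$, so $\mathbb E\tilde L(\hat f)\ge cD^{-\beta}$.

**The term $N^{-\alpha}$.** Hoeffding's lemma and the maximal inequality for $2^N$ sub-Gaussian variables give
$$\mathbb E\min_f\sum_{i\le8N}\tilde\ell(f,z_i)\ge4N-2N\sqrt{\log2}\ge2N.$$
So $\mathbb E\tilde L(\hat f)\ge2Np_{8N}\ge cN^{-\alpha}$.

**The last term.** The preceding bound already implies it when $N$ is bounded or $\varepsilon\ge cN^{-\alpha}$. The modification is 1-transparent. By (4), it therefore suffices to verify (D) for large $N$ with a constant $\kappa$.

Let $q(f)$ be the probability of the rarer output of $f$ on a Gaussian input. The Hermite expansion gives $\mathbb Ef(x)f(\tilde x)\le(\mathbb Ef)^2+\rho\operatorname{Var}f$. Hence
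$$\operatorname{dis}(f)=\frac{1-\mathbb Ef(x)f(\tilde x)}4\ge\frac{1-\rho}4\operatorname{Var}f\ge\frac{1-\rho}2\,q(f).$$

Choose $c_1\in(0,1)$ with $(A+2)\zeta c_1^\alpha\le1/64$. Put $M=\lfloor c_1N\rfloor$, and take $N$ large enough that $M\ge64$. Let $g$ be as in (D). Its expected number of errors on the first $M$ facts is at most
$$1+(A+2)N^{-\alpha}/p_M\le M/32.$$
So it makes at most $M/8$ errors there, except with probability $1/4$. Each sign occurs at least $M/4$ times among $y_1,\dots,y_M$, except with probability $2e^{-M/8}\le1/8$. When both events hold, $g$ outputs each sign on at least $M/8$ of $x_1,\dots,x_M$.

Put $q_0=2^{-80/c_1}$. Since $c_1N/2\le M\le N$, the probability that some $f$ with $q(f)<q_0$ gives its rarer output on at least $M/8$ of these inputs is at most
$$2^N2^Mq_0^{M/8}\le2^{-3N}\le1/8.$$
Therefore $\mathbb P(q(g)\ge q_0)\ge1/2$, and (D) holds with $\kappa=(1-\rho)q_0/4$.

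This proves part 1. Substituting $\varepsilon\le BD^{-\beta}$ gives the lower bound in part 2. ∎

### A.5 Proof of Theorem 4.1: upper bound

Take $d=2^N$ and the *codebook* $f_a(x)=\operatorname{sign}(x_a)$, $a=1,\dots,2^N$. The margins $y_ix_{i,a}$ are independent standard Gaussians. For fixed $s>0$, we have $e^{-s\sqrt{k/i}}\le C(i/k)^{1+\alpha}$ when $i\le k$, and hence
$$\sum_{i\le k}p_ie^{-s\sqrt{k/i}}+\sum_{i>k}p_i\le C(\alpha,s)\,k^{-\alpha}.\tag{9}$$

**Lemma A.3.** The codebook has $\mathbb EL^*\le CN^{-\alpha}$. For each integer $1\le k\le N$, there is a choice of $f$, depending on the facts, with
$$\mathbb E[L(f)-L^*]\le CkN^{-1-\alpha},\qquad\mathbb E\tilde L(f)\le Ck^{-\alpha}.$$

*Proof.* Let $t_0=\sum_{i>\lceil N/2\rceil}p_i\le CN^{-\alpha}$. Put $M=\lfloor c_2N\rfloor$, with $c_2\le1/36$ small enough that $t_0/p_{2M}\le M/4$. By enlarging $C$, we may assume that $M\ge8$. We may also assume $k\le M$, since for larger $k$ the model chosen for $k=M$ works with a larger $C$.

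Call $a$ *safe* if $y_ix_{i,a}\ge(k/i)^{1/4}$ for all $i\le k$. A standard Gaussian exceeds $\tau\ge1$ with probability at least $e^{-3\tau^2}$, and $\sum_{i\le k}\sqrt{k/i}\le2k$. So $a$ is safe with probability $\sigma\ge e^{-6k}\ge2^{-9k}$. For safe $a$ and $i\le k$, we have $\tilde\ell(f_a,z_i)\le\exp(-\tfrac12\rho^2\sqrt{k/i})$. Thus $\tilde L(f_a)\le Ck^{-\alpha}$ by (9).

Let $X_a=\sum_{i>k}p_i\ell(f_a,z_i)$ and $\Psi(t)=\mathbb P(X_a\le t)$. The $X_a$ are i.i.d. and independent of safety, and $L^*\ge\min_aX_a$. Let $f$ be the safe model with the smallest $X_a$, or any model if none is safe. Then
$$\mathbb P(L(f)>t)\le(1-\sigma\Psi(t))^{2^N}.\tag{10}$$
Since $\Psi(t_0)\ge2^{-\lceil N/2\rceil}$ and $9k\le N/4$, the right side at $t_0$ is at most $\delta_N:=\exp(-2^{N/4-1})$. This also bounds the probability that no model is safe. The bounds on $\mathbb E\tilde L(f)$ and on $\mathbb EL^*\le t_0+\delta_N$ follow.

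We claim that
$$\Psi(t+p_M)\ge2\Psi(t)\qquad(0\le t\le t_0).\tag{11}$$
The errors of $f_a$ are independent fair bits. A sequence of errors with $X_a\le t$ has at most $M/4$ ones in positions $M+1,\dots,2M$. So there are at least $3M/4$ ways to change a zero in these positions to a one. Each such flip preserves measure and gives a sequence with $X_a\le t+p_M$. Each resulting sequence arises in at most $M/4+1$ ways. Thus $(3M/4)\Psi(t)\le(M/4+1)\Psi(t+p_M)$, which proves (11) because $M\ge8$.

Applying (11) $9k$ times gives $\sigma\Psi(t)\ge\Psi(t-9kp_M)$ for $9kp_M\le t\le t_0$. On this range, (10) yields
$$\mathbb P(L(f)>t)\le\mathbb P\big(\min_aX_a>t-9kp_M\big).$$
Integrating over $t\in[0,1]$ gives $\mathbb EL(f)\le\mathbb EL^*+9kp_M+\delta_N$. ∎

**Learning from tokens.** For $\lambda\in[0,1]$, let $\hat f$ minimize the average of $\ell+\lambda\tilde\ell$ over the tokens. We claim that for $0<t\le1$,
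$$\mathbb E(L+\lambda\tilde L)(\hat f)\le(1+t)\,\mathbb E\min_f(L+\lambda\tilde L)(f)+\frac{4N}{tD}.\tag{12}$$
Condition on the facts. Put $J=(L+\lambda\tilde L)/2$, and let $\hat J$ be its empirical version. For $Y\in[0,1]$ we have $e^{-tY}\le1-t(1-t/2)Y$. So for each $f$,
$$\mathbb E\exp\big(tD[(1-t/2)J(f)-\hat J(f)]\big)\le1.$$
Summing over $f$ and using Jensen's inequality gives
$$(1-t/2)\,\mathbb EJ(\hat f)\le\mathbb E\hat J(\hat f)+\frac N{tD}\le\min J+\frac N{tD}.$$
Since $(1-t/2)^{-1}\le1+t\le2$, this proves (12).

*Case $D\ge N^{1+\alpha}$.* Put $u=N^\alpha D^{-\beta}\le1$ and $t=u$. Because $\alpha\le1$,
$$N/(tD)=u^{1/\alpha}N^{-\alpha}\le uN^{-\alpha}.$$
If $uN\ge1$, take $\lambda=u^{1+\alpha}$, and apply Lemma A.3 with $k=\lceil uN\rceil$ to bound the minimum in (12). This gives
$$\varepsilon+\lambda\,\mathbb E\tilde L(\hat f)\le CuN^{-\alpha}=CD^{-\beta}.$$
So $\varepsilon\le CD^{-\beta}$ and $\mathbb E\tilde L(\hat f)\le C(uN)^{-\alpha}=CD^{\alpha\beta}/N^{\alpha(1+\alpha)}$. If $uN<1$, take $\lambda=0$. Then (12) again gives $\varepsilon\le CD^{-\beta}$, and the bound $\tilde L\le1$ suffices.

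*Case $D<N^{1+\alpha}$.* Put $N'=\lfloor D^{1/(1+\alpha)}\rfloor$, and use only the first $2^{N'}$ models. Apply Lemma A.3 and (12) to this smaller codebook, with $k=N'$ and $\lambda=t=1$. We obtain $\mathbb E(L+\tilde L)(\hat f)\le CD^{-\beta}$, which bounds both $\varepsilon$ and $\mathbb E\tilde L(\hat f)$. ∎

### A.6 Proof of Theorem 4.2

Errors do not depend on the length of a weight vector, so in the analysis we rescale $\hat\theta$ and $\theta'$ to unit length. Let $\psi$ be the angle between them.

**Step 1: learning requires movement.** Condition on all of pre-training. The new facts are independent of $\hat\theta$, so in expectation at least $m/4$ of them are wrong under $\hat\theta$ and right under $\theta'$. The input of each such fact satisfies $|\langle\hat\theta,x\rangle|\le|\langle\theta'-\hat\theta,x\rangle|$.

The density of $\langle\hat\theta,x\rangle$ is at most $\sqrt{N/2\pi}$. So in expectation at most $m/16$ new inputs have $|\langle\hat\theta,x\rangle|\le1/(16\sqrt N)$. Let $X$ be the $m\times N$ matrix of new inputs. If $\psi<\omega$, the number of other corrected facts is at most $256N\omega^2\|X\|_{\rm op}^2$.

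Since $m\le N$, we have $\mathbb E\|X\|_{\rm op}^2\le K_1$ for an absolute constant $K_1\ge1$. This is the standard bound for matrices with independent isotropic sub-Gaussian rows, applied to $\sqrt N X$ (Vershynin, 2018, Theorem 4.6.1). With $\omega=\gamma/(64\sqrt{K_1})$ we get
$$m/4\le m\,\mathbb P(\psi\ge\omega)+m/16+m/16.$$
Thus $\psi\ge\omega$ with conditional probability at least $1/8$.

**Step 2: the direction may be taken to be random.** Let $Q$ be a uniformly random orthogonal map fixing $\hat\theta$. If fine-tuning is equivariant, then $\theta'$ and $Q\theta'$ have the same law given pre-training. If pre-training is equivariant, then given its output, the old facts are independent of $\theta'$ and their law is invariant under $Q$. In both cases,
$$\mathbb EL(\theta')=\mathbb EL(Q\theta')=\mathbb EL(\hat\theta\cos\psi+u\sin\psi),$$
where $u$ is an independent uniform unit vector orthogonal to $\hat\theta$.

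Let $\tilde\ell$ describe the modification that turns a model by the fixed angle $\omega$ in such a random direction. Put
$$\Phi^+(\theta)=\sum_ip_i\mathbf 1\{y_i\langle\theta,x_i\rangle\ge0\}\,\tilde\ell(\theta,z_i)\ \ge\ \Phi(\theta).$$
If $a\ge0$ and $a\cos\omega+b\sin\omega\le0$, then $a\cos\psi+b\sin\psi\le0$ for all $\psi\in[\omega,\pi]$. So a fact with nonnegative margin that is wrong at angle $\omega$ is also wrong at every larger angle. By Step 1,
$$\mathbb EL(\theta')\ge\tfrac18\,\mathbb E\Phi^+(\hat\theta).\tag{13}$$

**Step 3: apply the universal law.** Write $a=y\langle\theta,x\rangle$. Turning either $\theta$ or $x$ by $\omega$ in a random direction gives the margin the law of
$$a\cos\omega+\xi\sqrt{1-a^2}\,\sin\omega,$$
where $\xi$ is one coordinate of a uniform unit vector in $\mathbb R^{N-1}$. So this modification is input-side, and hence 1-transparent. Two halfspaces at angle $\omega$ disagree with probability $\omega/\pi$, so it is $\kappa$-disruptive with $\kappa=\omega/2\pi$. Also $\operatorname{err}\equiv1/2$, and the VC dimension is $N$.

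Round $\hat\theta$ to a finite $(1/j)$-net of the sphere, and apply (4) to that net with $\Gamma=0$. The variable $\xi$ has no atoms, so $\tilde\ell$ is continuous in $\theta$. It follows that $L$ and $\Phi^+$ are bounded and upper semicontinuous. As $j\to\infty$, the rounded models therefore have limiting excess error at most $\varepsilon$ and limiting expected forgetting at most $\mathbb E\Phi^+(\hat\theta)$, both in the sense of $\limsup$. Hence, if $\varepsilon<\kappa np_n/16$,
$$\mathbb E\Phi^+(\hat\theta)\ge\frac\kappa{4\zeta}\Big(1+\frac{8\varepsilon}{\kappa p_n}\Big)^{-\alpha}.$$
Substituting $\kappa\asymp\gamma$ and $n\asymp N/\gamma^2$ and using (13) proves part 1.

**Step 4: a model that tolerates fine-tuning.** Let $(x'_j,y'_j)$, $j\le m$, be the new facts. Consider the equivariant rule that takes one normalized gradient step on the linear loss:
$$\theta'=\frac{\theta}{\|\theta\|}+\frac{v}{2\|v\|},\qquad v=\sum_{j\le m}y'_jx'_j.$$
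Write $y'_j\langle v,x'_j\rangle=1+\xi_j$. Then $\mathbb E\xi_j^2\le m/N$ and $\mathbb E\|v\|^2=m$. Fact $j$ can be wrong only if
$$|\xi_j|+2\|v\|\,|\langle\theta/\|\theta\|,x'_j\rangle|\ge1.$$
By Markov's inequality and Cauchy–Schwarz, this has probability at most $3\gamma\le1/4$. So the rule learns the task. It turns $\theta$ in a uniformly random direction, by an angle $\psi\le\pi/6$ whose law does not depend on $\theta$.

Start from $\theta_0=\sum_{j\le N}(N/j)^{1/4}y_jx_j$. As in Step 3, the probability that fact $i\le N$ is wrong after fine-tuning equals $\mathbb P(y_i\langle\theta_0,\tilde x_i\rangle\le0)$, where $\tilde x_i$ is $x_i$ turned by $\psi$. Given $z_i$, $\psi$ and $\tilde x_i$, this margin is $(N/i)^{1/4}\cos\psi$ plus a centered sub-Gaussian variable with variance proxy at most $N^{-1}\sum_{j\le N}\sqrt{N/j}\le2$. The probability is therefore at most $\exp(-\tfrac3{16}\sqrt{N/i})$. The same bound holds before fine-tuning, with $\psi=0$. Inequality (9) with $k=N$ proves part 2. ∎
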